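# The Price of Decentralized Execution in Major-Minor Mean Field Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Major-minor mean field control (M3FC) reduces cooperative control of $N$ minor agents and a major agent to a single-agent problem. Its optimality guarantee presumes an optimal policy that is Lipschitz in the mean field. Its policies are trained with one centrally sampled action, and may then be executed by sampling separately on each agent. For finite states and actions, we determine the cost of these choices by finding the worst-case optimality gap of $K$-Lipschitz policies, jointly in $K$ and $N$. Suppose first that minor transitions do not depend on the mean field. Under centralized execution the gap is $\Theta(1/K+1/\sqrt N)$. Under decentralized execution there is a threshold at $\gamma m=1$, where $\gamma$ is the discount factor and $m$ is the number of possible outcomes of a major transition. Below it, $K=\sqrt N$ still gives the rate $1/\sqrt N$ up to logarithms. Above it, this rate requires $K=\Omega(N)$, the order at which the Lipschitz condition stops restricting the policy. We also obtain the exact exponents for interacting minor agents, and an example in which every policy that is well trained centrally loses a constant under decentralized execution.

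## 1 Introduction

Mean field control (MFC) makes cooperative multi-agent reinforcement learning (MARL) scalable by replacing many similar agents with their distribution, the mean field (MF). Cui et al. (2024) add a major agent whose influence does not vanish. We ask how far their guarantees for this model, M3FC, can be improved.

**Lipschitz policies for MARL.** Finite-agent guarantees commonly restrict policies to be Lipschitz in the MF (Gu et al., 2021; Mondal et al., 2023). Corollary 1 of Cui et al. (2024) shows that an optimal M3FC policy is asymptotically optimal within a Lipschitz class, provided that it belongs to the class. Their appendix on extended optimalities asks whether such classes also suffice against arbitrary joint policies. Their algorithm samples one M3FC action for all agents in training (centralized execution, CE). For deployment, each agent may draw its own sample (decentralized execution, DE). The two modes agree for deterministic policies, and perform alike in their experiments.

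**Limitations of Lipschitz policies.** Optimal deterministic policies may be discontinuous. A Lipschitz policy must then mix between actions near a switching boundary. Under CE the whole population follows one of these actions. Under DE it splits, which can be much worse than either action. In deterministic MFC, an open-loop policy avoids the issue. A random major agent, however, can spread the law of the MF so that every useful position of the boundary is hit.

| Ref. | *Lipschitz policies* | *joint benchmark* | *rate in $K$* |
|---|:-:|:-:|:-:|
| Mondal et al. (2023) | ✓ | ✗ | ✗ |
| Cui et al. (2024) | ✓ | ✗ | ✗ |
| Motte & Pham (2023) | ✗ | ✓ | ✗ |
| Laurière & Talbi (2026) | ✗ | ✓ | ✗ |
| this work | ✓ | ✓ | ✓ |

*Table 1. Finite-agent results in discrete-time MFC. Joint benchmark: comparison with all joint policies. Rate in $K$: bounds on the loss caused by the Lipschitz restriction.*

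**Contribution.** We give (i) a lower bound for all $K$-Lipschitz policies under DE, which is polynomially larger than the gap under CE once the major agent branches fast enough; (ii) policies that attain this bound against all joint policies, up to constants in that regime and up to logarithms otherwise; and (iii) an example in which centralized training followed by DE fails outright. To our knowledge, no rate in $K$ was previously known for this problem. See Table 1 and Appendix A.

## 2 Major-Minor Mean Field Control with Lipschitz Policies

*Notation: $\|\cdot\|$ is the $\ell_1$ norm, which on probability measures is twice the Wasserstein distance of the discrete metric. Constants $c,C>0$ may change between lines and depend only on the parameters $\gamma,L,m,B$ below. We write $f\asymp g$ if $cg\le f\le Cg$. All results are for $K,N\ge C$.*

### 2.1 Finite-Agent System

The minor and major state and action spaces $\mathcal X,\mathcal U,\mathcal X^0,\mathcal U^0$ are finite, and $d=|\mathcal X|$. The initial major state is fixed, and initial minor states are i.i.d. with law $\mu_0$. Write $\mu^N_t$ for the empirical law of the minor states and $s^N_t=(x^0_t,\mu^N_t)$. Given all actions, the agents move independently,
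$$x^i_{t+1}\sim p(\cdot\mid x^i_t,u^i_t,x^0_t,u^0_t,\mu^N_t),\qquad x^0_{t+1}\sim p^0(\cdot\mid x^0_t,u^0_t,\mu^N_t).$$
The return is $J^N=\mathbb E\sum_{t\ge0}\gamma^t r(x^0_t,u^0_t,\mu^N_t)$. Let $J^N_*$ be its supremum over all randomized, history-dependent joint policies.

An M3FC action $a=(u^0,\xi)$ consists of a major action and a decision rule $\xi\in\mathcal P(\mathcal U)^{\mathcal X}$. An M3FC policy is a sequence of kernels $\tilde\pi_t(\mathrm da\mid x^0,\mu)$. Its *marginals* are the law $\pi^0_t(\cdot\mid x^0,\mu)$ of $u^0$ and the averaged rule
$$\pi_t(u\mid x,x^0,\mu)=\int\xi(u\mid x)\,\tilde\pi_t(\mathrm da\mid x^0,\mu).$$

- Under **CE**, one action $(u^0_t,\xi_t)$ is drawn, and minor agents independently draw $u^i_t\sim\xi_t(\cdot\mid x^i_t)$.
- Under **DE**, every agent draws its own M3FC action. Equivalently, agents act independently according to $\pi_t$ and $\pi^0_t$.

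We denote the returns by $J^N_{\rm CE}(\tilde\pi)$ and $J^N_{\rm DE}(\tilde\pi)$. Let $\Pi_K$ be the set of policies whose marginals are $K$-Lipschitz in $\mu$ at all times. Then DE with $\Pi_K$ is the finite system of Cui et al. (2024) under their Assumption 2.

### 2.2 Mean Field Control Limit

In the limiting Markov decision process (MDP), the major state follows $p^0$ and the MF moves to
$$T_{x^0,a}(\mu)=\sum_{x,u}\mu(x)\,\xi(u\mid x)\,p(\cdot\mid x,u,x^0,u^0,\mu).$$
We classify models by a branching number $m$ and an expansion rate $L$.

**Assumption 1.** We have $d\le B$ and $|r|\le B$, and $p,p^0,r$ are $B$-Lipschitz in $\mu$. Each law $p^0(\cdot\mid x^0,u^0,\mu)$ charges at most $m$ states. Either $L=1$ and $p$ does not depend on $\mu$, or $L>1$ and every composition of $t$ maps $T_{x^0,a}$ is $BL^t$-Lipschitz.

Every finite model satisfying Assumption 1 of Cui et al. (2024) is covered, with $m=|\mathcal X^0|$ and $L=1+L_p$, where $L_p$ is the Lipschitz constant of $p$ in $\mu$. Throughout, $B$ is sufficiently large in terms of $L$, and $m\ge2$ unless stated otherwise. We exclude the boundary case $\gamma L=1$ and put
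$$\alpha=1\ \text{ if }\gamma L<1,\qquad \alpha=\frac{\log(1/\gamma)}{\log L}\ \text{ if }\gamma L>1.$$
Splitting the following sum where $L^t\epsilon$ reaches $1$ gives
$$\sum_{t\ge0}\gamma^t\min\{1,L^t\epsilon\}\le C\epsilon^\alpha .\tag{1}$$

For $e\in\{\mathrm{CE},\mathrm{DE}\}$, the **worst-case optimality gap** is
$$\Delta_e(K,N)=\sup\Big(J^N_*-\sup_{\tilde\pi\in\Pi_K}J^N_e(\tilde\pi)\Big),$$
where the outer supremum is over all models satisfying Assumption 1 and all initial conditions.

## 3 Centralized and Decentralized Execution

### 3.1 Optimality Gaps

Centralized execution serves as the baseline. Here the errors from smoothness and from finitely many agents add.

**Theorem 1.** *We have $\Delta_{\rm CE}(K,N)\asymp K^{-\alpha}+N^{-\alpha/2}$. The upper bound is attained by a stationary policy $\tilde\pi$ that is itself $K$-Lipschitz in total variation. The lower bound also holds for $\Delta_{\rm DE}$.*

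For decentralized execution, define
$$\delta_*=K^{-1/(1+\alpha)},\qquad \ell_t=m^t\Big(\frac1K+\frac{L^t}{\sqrt N}\Big),\qquad \tau=\min\{t\ge0:\ell_t\ge\delta_*\},$$
$$\mathcal E(K,N)=K^{-\alpha}+N^{-\alpha/2}+\gamma^\tau\delta_*^\alpha .$$
The following is our main result.

**Theorem 2.** *If $m>\max\{1/\gamma,L\}$, then $\Delta_{\rm DE}(K,N)\asymp\mathcal E(K,N)$. For every $m\ge2$,*
$$c\,\mathcal E(K,N)\le\Delta_{\rm DE}(K,N)\le C\,\mathcal E(K,N)\log^2\min\{K,N\}.$$

To interpret the third term, note that at time $t$ the MF lies in one of $m^t$ clusters of width $L^t/\sqrt N$. A policy needs an empty strip of width $1/K$ to switch actions safely. The clusters can therefore block a segment of length $\ell_t$. On a blocked segment of length $\ell$, not switching costs $\ell^\alpha$, while switching splits the population with probability $1/(K\ell)$. These costs balance at $\ell=\delta_*$, and $\tau$ is the time needed to block that length.

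**Remark 1.** The randomness of the major agent is essential. If $m=1$, an open-loop policy, for which $K=0$, has gap $O(N^{-\alpha/2})$ under DE (Appendix E.1).

### 3.2 The Lipschitz Constant Needed for $N$ Agents

By Theorem 1, $K\asymp\sqrt N$ gives the best possible rate under CE. Decentralized execution needs more.

**Corollary 1.** *Let $m>\max\{1/\gamma,L\}$. Then $\Delta_{\rm DE}=O(N^{-\alpha/2})$ if and only if $K=\Omega(N^{(1+\alpha)/2})$. If moreover $L=1$, then with $\theta=\log(1/\gamma)/\log m\in(0,1)$,*
$$\Delta_{\rm DE}(K,N)\asymp\begin{cases}K^{-(1+\theta)/2},&K\le\sqrt N,\\ K^{-(1-\theta)/2}N^{-\theta/2},&\sqrt N\le K\le N,\\ N^{-1/2},&K\ge N.\end{cases}$$
*If instead $L=1$ and $\gamma m\le1$, then $\Delta_{\rm DE}(\sqrt N,N)\le CN^{-1/2}\log^2N$.*

Distinct empirical MFs are at distance at least $2/N$, so *every* policy is $N$-Lipschitz on them. For $L=1$ and $\gamma m>1$, the rate $1/\sqrt N$ thus requires a class in which one minor agent can change the action probabilities of all others by a constant.

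As an example, take $\gamma=0.99$, as in the experiments of Cui et al. (2024), with $m=2$ and $K=\sqrt N$. The gap has order $N^{-1/2}$ under CE and about $N^{-0.254}$ under DE.

For $K=N^\beta$ with $1/2<\beta<1$, the gap is polynomially larger than both $K^{-(1+\theta)/2}$ and $N^{-1/2}$. It therefore cannot be found by analyzing the limiting MDP and adding the usual finite-agent error.

## 4 Examples

### 4.1 The Voting Problem

The main lower bound comes from a model $\mathsf V(q,k,h)$ with four minor states. Here $2\le q\le m$, $k\ge1$ and $0<hq^k\le1/4$. Put $n=k+1$.

**Major agent.** It has one action. Its state consists of a clock, which stops at $n+1$, and a die $\omega_t$. The values $\omega_1,\dots,\omega_k$ are independent and uniform on $\{j-\frac{q-1}2:0\le j<q\}$. At other times $\omega_t=0$.

**Minor agents.** Each holds a signal $y\in\{\pm1\}$, initially uniform, and a vote $v\in\{\pm1\}$, initially $1$. Let $z_t$ and $\bar v_t$ be their population means. The action $u\in\{\pm1\}$ matters only at time $n$, when it permanently replaces the vote. Signals ignore votes and actions, and the next signal of agent $i$ has mean
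$$(1-\varepsilon_t)y^i_t+w_t\omega_t\quad\text{if }L=1,\qquad\quad \operatorname{clip}_{[-1,1]}(Lz_t+w_t\omega_t)\quad\text{if }L>1.$$
For $1\le t\le k$ we set $\varepsilon_t=hq^t$ and
$$w_t=hq^{t-1}\prod_{t<j\le k}(1-\varepsilon_j)^{-1}\quad\text{if }L=1,\qquad\quad w_t=hq^{t-1}L^{t-k}\quad\text{if }L>1.$$
At other times $\varepsilon_t=w_t=0$.

**Reward.** It is zero up to time $n$, and $z_t\bar v_t-(1-\bar v_t^2)$ afterwards. The agents should vote unanimously for the sign of $z_n$.

Let $\bar z_t$ be the mean signal in the MF limit, given the dice. The weights are chosen so that
$$\bar z_n=h\sum_{t=1}^kq^{t-1}\omega_t .$$
Thus $\bar z_n$ is uniform on $q^k$ *centers*, with spacing $h$ and endpoints $\pm\delta$, where $\delta=h(q^k-1)/2$. At time $n$ the major state is deterministic, so a policy sees the dice only through the MF.

### 4.2 Further Consequences

Theorem 2 lets the policy be optimized for DE. A policy optimized for CE can do much worse.

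**Proposition 1.** *Let $L=1$ and $N\ge CK^2$. In $\mathsf V(2,1,\frac1{4K})$, every $\tilde\pi\in\Pi_K$ with $J^N_{\rm CE}(\tilde\pi)\ge\frac12\sup_{\Pi_K}J^N_{\rm CE}$ satisfies*
$$J^N_*-J^N_{\rm CE}(\tilde\pi)\le C/K\qquad\text{and}\qquad J^N_*-J^N_{\rm DE}(\tilde\pi)\ge c .$$

The voting problem is tuned to $K$ and $N$, but the exponent in $K$ already occurs in one fixed problem.

**Proposition 2.** *Let $\gamma m>1$. There is a single model with $L=1$, six minor states, a quadratic reward and a fixed initial condition such that*
$$\lim_{N\to\infty}\Big(J^N_*-\sup_{\Pi_K}J^N_{\rm DE}\Big)\asymp K^{-(1+\theta)/2}.$$

## 5 Conclusion and Discussion

In finite spaces, shared Lipschitz policies approach the joint optimum as $K,N\to\infty$, and Theorem 2 gives the speed. With a random major agent and a long horizon, DE roughly squares the Lipschitz constant needed when $L=1$. The obstruction is the combination of continuity and independent sampling. It disappears if agents reproduce CE from a shared random seed, or use a discontinuous rule.

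Our lower bounds cover time-variant policies, and hence stationary ones. The DE upper bound uses a time-variant policy that depends on the model, the initial condition and $N$. We do not know whether stationary policies attain it. We also leave open the logarithmic factor for $m\le\max\{1/\gamma,L\}$, and upper bounds for non-finite spaces.

## A Related Work

The closest quantitative work is Motte & Pham (2023). They prove Hölder continuity of the value and near-optimality of MF feedback against joint policies, with no continuity required in the MF. Appendix B adapts their argument, and we do not claim the rate $N^{-\alpha/2}$ for unrestricted feedback as new. Munoz (2026) and Laurière & Talbi (2026) give sharp convergence rates for values in other MFC settings, again without constraining policy regularity. Pradhan & Yüksel (2024) prove near-optimality of Lipschitz policies for controlled diffusions by a density argument.

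Several ingredients have earlier sources. Common randomization in MFC is studied by Carmona et al. (2023), and quantization of the MF by Bayraktar et al. (2022). That a continuous decision rule has undecided inputs is Buridan's principle (Lamport, 2012). Shifted grids go back at least to Hochbaum & Maass (1985), and the trade-off between mesh size and disagreement appears in reproducible rounding (Impagliazzo et al., 2022). Yardim et al. (2024) amplify sampling noise to obtain lower bounds for mean field games. What is new here is how major-agent branching and finite-agent noise together determine the gap.

## B Dynamic Programming Estimates

Let $V^*$ and $Q^*$ be the optimal value functions of the limiting MDP. For Lipschitz $p,p^0,r$, the maximum in $V^*(s)=\max_aQ^*(s,a)$ is attained, and there is an optimal deterministic stationary policy (Cui et al., 2024, Theorem 1). Put $D(s,a)=V^*(s)-Q^*(s,a)\in[0,C]$.

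**Lemma B.1.** *The functions $Q^*$, $V^*$ and $D$ are $\alpha$-Hölder in $\mu$ with constant $C$.*

*Proof.* Start from $(x^0,\mu)$, play $a$, and continue optimally. Each action is then a function of the major path so far. Use the same functions from $(x^0,\mu')$, and couple the major transitions maximally. Let $\epsilon=\|\mu-\mu'\|$.

While the major paths agree, the MFs at time $t$ differ by at most $\min\{2,BL^t\epsilon\}$. Up to a constant, this bounds both the reward difference at time $t$ and the probability that the paths first separate at time $t+1$. Such a separation costs at most $C\gamma^t$. By (1), $Q^*(x^0,\mu',a)\ge Q^*(x^0,\mu,a)-C\epsilon^\alpha$. Symmetry and maximization over $a$ give the claims. ∎

Let $a_t=(u^0_t,\xi_t)$. Under CE, $\xi_t$ is the sampled rule. Under DE, $\xi_t=\pi_t(\cdot\mid\cdot,s^N_t)$. For a general joint policy, $\xi_t(\cdot\mid x)$ is the empirical law of the actions in state $x$, chosen arbitrarily if $x$ is unoccupied.

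**Lemma B.2.** *We have $|J^N_*-V^*(x^0_0,\mu_0)|\le CN^{-\alpha/2}$, and for $e\in\{\mathrm{CE},\mathrm{DE}\}$,*
$$J^N_*-J^N_e(\tilde\pi)\le CN^{-\alpha/2}+\sum_{t\ge0}\gamma^t\,\mathbb E D(s^N_t,a_t).\tag{2}$$

*Proof.* Condition on the past and on $a_t$, and for a joint policy also on the individual actions. The next states are then independent, and $\mu^N_{t+1}$ has mean $T_{x^0_t,a_t}(\mu^N_t)$. Its expected distance from this mean is at most $\sqrt{d/N}$. By Lemma B.1 and Jensen's inequality,
$$\big|\mathbb E\big[r(x^0_t,u^0_t,\mu^N_t)+\gamma V^*(s^N_{t+1})-Q^*(s^N_t,a_t)\big]\big|\le CN^{-\alpha/2}.$$
Multiply by $\gamma^t$, sum, and treat $\mu^N_0$ in the same way. In all three cases,
$$\Big|J^N-V^*(x^0_0,\mu_0)+\sum_t\gamma^t\,\mathbb ED(s^N_t,a_t)\Big|\le CN^{-\alpha/2}.$$
Both claims follow, since $D\ge0$ always and $D=0$ for a greedy policy. ∎

## C Analysis of the Voting Problem

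We first check Assumption 1. For $L=1$ we have $\sum_j\varepsilon_j\le1/2$, so $|w_t\omega_t|\le\varepsilon_t$ and the signal means lie in $[-1,1]$. For $L>1$, each map $T_{x^0,a}$ outputs a product law of signal and vote. It multiplies differences of mean signals by at most $L$, and the output mean votes differ by at most $\|\mu-\mu'\|$. A composition of $t$ maps is therefore Lipschitz with constant $\sum_{j\le t}L^j\le BL^t$. The other conditions are immediate.

The variable $z_t$ takes values in $\Lambda=\{-1,-1+\frac2N,\dots,1\}$. Let $\bar u=\frac1N\sum_iu^i_n$ and $\kappa=\gamma/(1-\gamma)$, and define
$$W(z)=\sum_{j\ge1}\gamma^j\,\mathbb E[z_{n+j}\mid z_n=z].$$
At time $n$ the MF is determined by $z_n$, with $\|\mu-\mu'\|=|z-z'|$. For $\tilde\pi\in\Pi_K$, let $\phi_\pm(z)$ be the mean action under $\pi_n$ of an agent with signal $\pm1$. Set
$$\phi(z)=\tfrac{1+z}2\phi_+(z)+\tfrac{1-z}2\phi_-(z),\qquad z\in[-1,1].$$
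Then $\phi$ is Lipschitz with constant $K+1\le2K$, and $\mathbb E[\bar u\mid z_n]=\phi(z_n)$ under both CE and DE.

**Lemma C.1.** *The function $W$ is odd and nonnegative for $z\ge0$. For a constant $C_1$, we have $W(z)\ge cz^\alpha$ whenever $C_1N^{-1/2}\le z\le1/L$. Moreover,*
$$J^N_*-J^N_e(\tilde\pi)=\gamma^n\,\mathbb E\Big[|W(z_n)|\big(1-\operatorname{sgn}(z_n)\phi(z_n)\big)+\kappa(1-\bar u^2)\Big],\tag{3}$$
*and under DE,*
$$\mathbb E[1-\bar u^2\mid z_n]\ge\tfrac12\big(1-\phi(z_n)^2\big).\tag{4}$$

*Proof.* For $L=1$ the signals are frozen after time $n$, so $W(z)=\kappa z$.

For $L>1$ the chain $(z_{n+j})_j$ is stochastically monotone and symmetric under sign change. Every term of $W$ is therefore odd, and nonnegative for $z\ge0$. Start the chain at $z>0$. Each step adds a sampling error of mean absolute value at most $N^{-1/2}$, so as long as $L^jz\le1$,
$$\mathbb E|z_{n+j}-L^jz|\le\frac{L^jN^{-1/2}}{L-1}.$$
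With $C_1=2/(L-1)$, this gives $W(z)\ge\gamma^jL^jz/2$. Take $j=1$ if $\alpha=1$, and $j=\lfloor\log_L(1/z)\rfloor$ otherwise.

Signals ignore actions, so any joint policy has return $\gamma^n\mathbb E[W(z_n)\bar u-\kappa(1-\bar u^2)]$. A unanimous vote for the sign of $z_n$ attains $J^N_*=\gamma^n\mathbb E|W(z_n)|$. This proves (3).

Under DE the actions are independent given the states. By Jensen's inequality, $\operatorname{Var}(\bar u\mid z_n)\le(1-\phi(z_n)^2)/N$, which gives (4). ∎

## D Proof of Theorem 1

### D.1 Upper bound

Fix a mesh $\delta\ge1/K$ and a shift $b\in[0,\delta)$. Partition $\mathbb R^{\mathcal X}$ into cubes by cutting every coordinate at $b+\delta\mathbb Z$. For each cube, choose a point $\nu$ of the simplex at minimal distance from it. For each $x^0$, assign to the cube an action $a$ with $D((x^0,\nu),a)=0$.

Let $\tilde\pi^{\delta,b}(\cdot\mid x^0,\mu)$ be the law of the action of the cube containing $\mu+\zeta$, where $\zeta$ is uniform on $[-1/K,1/K]^d$. This kernel has three properties.

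- **(P1)** It is $K$-Lipschitz, and hence so are its marginals. Indeed, the densities of $\mu+\zeta$ and $\mu'+\zeta$ differ by at most $K\|\mu-\mu'\|$ in $L^1$.
- **(P2)** Every action in its support has $D((x^0,\mu),a)\le C\delta^\alpha$. This follows from $\|\mu-\nu\|\le3d\delta$ and Lemma B.1.
- **(P3)** It is a point mass outside the layer $S^{\delta,b}$ of those $\mu$ with some coordinate within $1/K$ of a cut. For fixed $\mu$, the shifts $b$ with $\mu\in S^{\delta,b}$ have Lebesgue measure at most $2d/K$.

Use $\tilde\pi^{1/K,0}$ at all times. Then (2) and (P2) give the upper bound for CE.

### D.2 Lower bound

Both arguments below apply to CE and DE.

**The term $N^{-\alpha/2}$.** Let $\mathcal X=\mathcal U=\{0,1\}$, and let the major state be a clock that stops at $2$. All minor agents start in state $0$ and first move to the state equal to their action. Put $\eta_t=\mu^N_t(1)$ and $\epsilon=|\eta_1-\frac12|$.

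A joint policy achieves $\epsilon\le1/N$. Under any shared rule, $N\eta_1$ is binomial, and its point probabilities on $[N/4,3N/4]$ are at most $CN^{-1/2}$. Hence every M3FC policy has $\epsilon\ge cN^{-1/2}$ with probability at least $1/2$. If $\alpha=1$, it suffices to freeze the states and give reward $-\epsilon$ at time $1$.

If $\alpha<1$, let each agent move to state $1$ with probability $\epsilon$ at time $1$, and with probability $\min\{1,L\eta_t\}$ at times $t\ge2$. Otherwise it moves to state $0$. Each map $T_{x^0,a}$ is $L$-Lipschitz. The reward is $-\eta_t$ for $t\ge2$, and zero before.

Given $\epsilon$, we have $\mathbb E\eta_{2+j}\le L^j\epsilon$, so $J^N_*\ge-CN^{-\alpha}$ by (1). As long as $L^j\epsilon\le1$, the binomial variances give
$$\mathbb E|\eta_{2+j}-L^j\epsilon|\le\sum_{i\le j}L^{j-i}\sqrt{L^i\epsilon/N}\le CL^j\epsilon\,(N\epsilon)^{-1/2}.$$
For $\epsilon\ge cN^{-1/2}$ and large $N$, this is at most $L^j\epsilon/2$. Taking $j=\lfloor\log_L(1/\epsilon)\rfloor$ shows a conditional cost of at least $c\epsilon^\alpha$. The gap is thus at least $cN^{-\alpha/2}$.

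**The term $K^{-\alpha}$.** We may assume $N\ge CK^2$ with $C$ large, since otherwise the previous bound suffices. In $\mathsf V(2,1,\frac1{4K})$, the law of $z_2$ is symmetric, $\bar z_2=\pm\frac1{8K}$, and $\mathbb E(z_2-\bar z_2)^2=O(1/N)$. By Chebyshev's inequality,
$$\mathbb P\big(\tfrac1{16K}\le z_2\le\tfrac1{4K}\big)\ge\tfrac14.\tag{5}$$
On this range, $\phi(z)-\phi(-z)\le4Kz\le1$ and $W(z)\ge cK^{-\alpha}$. Pairing $z$ with $-z$ in (3), the gap is at least
$$\gamma^2\,\mathbb E\big[\mathbf 1_{z_2>0}W(z_2)\big(2-\phi(z_2)+\phi(-z_2)\big)\big]\ge cK^{-\alpha}.\qquad∎$$

## E Proof of Theorem 2

We use the following elementary facts:
$$\frac1{K\delta_*}=\delta_*^\alpha,\qquad m\ell_t\le\ell_{t+1}\le mL\ell_t,\qquad m>\max\{1/\gamma,L\}\iff\gamma m^\alpha>1.\tag{6}$$

### E.1 Upper bound

At time $t$ we use $\tilde\pi^{\delta_t,b_t}$, choosing the shifts successively. By (P2) and (P3), under DE,
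$$\mathbb ED(s^N_t,a_t)\le C\delta_t^\alpha+C\,\mathbb P(\mu^N_t\in S^{\delta_t,b_t}).\tag{7}$$

**Late times.** For $t\ge\tau$, take $\delta_t=\delta_*$. The law of $\mu^N_t$ does not depend on $b_t$. By averaging over shifts, some $b_t$ makes the probability in (7) at most $2d/(K\delta_*)$. These times contribute at most $C\gamma^\tau\delta_*^\alpha$ to (2).

**Early times.** For $t<\tau$, put
$$g_t=(\tau-t)\big(K^{-1}+L^tN^{-1/2}\big),\qquad\delta_t=8dm^tg_t=8d(\tau-t)\ell_t.$$
Let $(\bar x^0_t,\bar\mu_t,\bar a_t)$ be the limiting MDP under the policy being built. Suppose that its actions before time $t$ are deterministic functions of its states. Then $\bar\mu_t$ takes at most $m^t$ values.

Call a shift *good* if all coordinates of all these values are farther than $2g_t$ from the cuts. The other shifts have measure at most $4g_tdm^t=\delta_t/2$. We always choose a good shift. Since $g_t\ge1/K$, the action $\bar a_t$ is again deterministic given the state, and the induction continues.

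Introduce a shadow population of $N$ minor agents with the true initial states. It is driven by $(\bar x^0_t,\bar a_t)$ and by its own empirical MF $\hat\mu_t$. We claim that
$$\mathbb P\big(\|\hat\mu_t-\bar\mu_t\|>\lambda L^tN^{-1/2}\big)\le Ce^{-c\lambda^2}\qquad(\lambda>0).\tag{8}$$
To see this, condition on the limiting path. If $L=1$, the shadow agents are i.i.d. with law $\bar\mu_t$, and Hoeffding's inequality applies. If $L>1$, let $e_0=\hat\mu_0-\mu_0$ and $e_{j+1}=\hat\mu_{j+1}-T_{\bar x^0_j,\bar a_j}(\hat\mu_j)$. Telescoping with Assumption 1 gives
$$\|\hat\mu_t-\bar\mu_t\|\le B\sum_{j\le t}L^{t-j}\|e_j\|.$$
By Hoeffding's inequality, each $\|e_j\|$ has sub-Gaussian norm at most $CN^{-1/2}$. The triangle inequality for this norm gives (8).

Let $G_t$ be the event that $x^0_j=\bar x^0_j$ and $\|\hat\mu_j-\bar\mu_j\|\le g_j$ for all $j\le t$. On $G_t$, goodness puts $\hat\mu_t$ in the cube of $\bar\mu_t$ and outside the layer. Inductively, we can therefore couple the systems so that on $G_t$ the true and shadow populations coincide and $a_t=\bar a_t$. At the next step they make the same minor transitions, while the major transitions are maximally coupled, independently of the minor ones. Once $G_t$ fails, the systems evolve independently.

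A union bound, (8), and the Lipschitz property of $p^0$ give
$$\mathbb P(G_t^c)\le Ce^{-c(\tau-t)^2}+C\sum_{j<t}\min\{1,L^jN^{-1/2}\}.\tag{9}$$

The joint law of $G_t$ and $\mu^N_t$ does not depend on $b_t$. For a good shift, $\mu^N_t$ can lie in the layer only on $G_t^c$. Averaging over the good shifts, we find one with
$$\mathbb P(\mu^N_t\in S^{\delta_t,b_t})\le\frac{4d}{K\delta_t}\mathbb P(G_t^c)\le\min\{1,(mL)^{\tau-t}\delta_*^\alpha\}\,\mathbb P(G_t^c).$$
The last step uses $\ell_t\ge1/K$, $\ell_t\ge(mL)^{t-\tau}\delta_*$ and (6). By (9) and (1),
$$\sum_{t<\tau}\gamma^t\,\mathbb P(\mu^N_t\in S^{\delta_t,b_t})\le C\gamma^\tau\delta_*^\alpha\sum_{j\ge1}(mL/\gamma)^je^{-cj^2}+CN^{-\alpha/2}\le C\mathcal E.$$

It remains to bound $\sum_{t<\tau}\gamma^t(\tau-t)^\alpha\ell_t^\alpha$. We have $\ell_t\le m^{t+1-\tau}\delta_*$. If $\gamma m^\alpha>1$, the sum is therefore at most
$$C\gamma^\tau\delta_*^\alpha\sum_{j\ge1}j^\alpha(\gamma m^\alpha)^{-j}\le C\mathcal E.$$
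In general, $t\mapsto\gamma^t\ell_t^\alpha$ is log-convex. On $0\le t<\tau$ it is thus at most $\max\{\ell_0^\alpha,\gamma^{\tau-1}\delta_*^\alpha\}\le C\mathcal E$. The sum is then at most $C\tau^2\mathcal E$, and $\tau\le1+\log_2\min\{K,\sqrt N\}$. Together with (2), this proves both upper bounds.

For Remark 1, let $m=1$. Then $p^0$ is a point mass that is continuous in $\mu$, so it does not depend on $\mu$. Play the optimal limiting actions in open loop. The true population is then the shadow population, and (8), (1) and Lemma B.2 give a gap of at most $CN^{-\alpha/2}$.

### E.2 Lower bound

A policy resolves distances of order $1/K$, which may be far below the fluctuation scale. We therefore need a pointwise bound on the law of $z_n$, proved in Appendix F.

**Lemma E.1.** *In $\mathsf V(q,k,h)$, let $\rho=L^nN^{-1/2}$. There is a constant $c_0>0$ such that, if $hq^k\le c_0$ and $\rho\le c_0$, then*
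$$\mathbb P(z_n=z\mid\omega_1,\dots,\omega_k)\ge\frac c{N\rho}\qquad\text{for all }z\in\Lambda\text{ with }|z-\bar z_n|\le\rho.$$

Fix a large constant $\tau_0$. If $\tau<\tau_0$, then $\delta_*\le C\ell_0$ and Theorem 1 gives the claim. So let $\tau\ge\tau_0$. By Theorem 1, it suffices to exhibit a gap of $c\gamma^\tau\delta_*^\alpha$.

Take $\mathsf V(m,\tau,h)$ with $h=\max\{\rho,\frac1{4K}\}$. Since $\ell_\tau/5\le hm^\tau\le L\ell_\tau$ and $\delta_*\le\ell_\tau\le mL\delta_*$, the half-width $\delta$ of the set of centers satisfies
$$\delta\asymp hm^\tau\asymp\delta_*.$$
For large $K$, Lemma E.1 applies and $\delta\le1/L$. For large $\tau_0$, we have $\delta\ge\max\{2C_1N^{-1/2},1/K\}$. Also $N\ge8K$, because $2^{\tau-1}N^{-1/2}\le\ell_{\tau-1}<\delta_*\le K^{-1/2}$.

**No interval is avoided.** We claim that every closed interval $I\subseteq[-\delta,\delta]$ with $|I|\ge\frac1{2K}$ satisfies
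$$\mathbb P(z_n\in I)\ge c|I|/\delta.\tag{10}$$
Note that a closed subinterval of $[-1,1]$ of length $\lambda\ge2/N$ contains at least $N\lambda/4$ points of $\Lambda$.

If $h=\rho$, every point of $I\cap\Lambda$ is within $\rho$ of a center. By Lemma E.1 it has probability at least $c/(m^\tau Nh)$. Summing over $I\cap\Lambda$ gives (10).

If $h=\frac1{4K}>\rho$, then $|I|\ge2h$, so $I$ contains at least $|I|/(2h)$ centers. Each is an endpoint of a subinterval of $I$ of length $\rho$. Conditionally on $\bar z_n$ being that center, Lemma E.1 gives $z_n\in I$ with probability at least $c$. Each center has probability $m^{-\tau}$, so (10) follows again.

**Every policy loses.** Fix $\tilde\pi\in\Pi_K$. Suppose first that $\phi\le\frac12$ on all of $[\delta/2,\delta]$, or that $\phi\ge-\frac12$ on all of $[-\delta,-\delta/2]$. By (10) and Lemma C.1, the first term of (3) contributes at least $c\gamma^n\delta^\alpha$.

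Otherwise there are $z_-<z_+$ in $[-\delta,\delta]$ with $\phi(z_-)<-\frac12$ and $\phi(z_+)>\frac12$. Between them $\phi$ has a zero. Since $\phi$ is $2K$-Lipschitz, $|\phi|\le\frac12$ on the interval of length $\frac1{2K}$ centered at this zero. That interval must lie in $[z_-,z_+]$. By (4) and (10), the second term of (3) contributes at least $c\gamma^n/(K\delta)$.

By (6), both bounds have order $\gamma^\tau\delta_*^\alpha$. ∎

## F Proof of Lemma E.1

Condition on the dice, and write $\sigma=N^{-1/2}$. If $L=1$, the signals at time $n$ are i.i.d. with mean $\bar z_n\in[-\frac12,\frac12]$. The claim is then the local de Moivre–Laplace estimate.

Let $L>1$. Write $\beta(z\mid\vartheta)$ for the probability that $N$ independent signs of mean $\vartheta$ have average $z$, and fix $z\in\Lambda$ with $|z|\le\frac12$. As a function of $\vartheta\in[-1,1]$, this probability is unimodal, has maximum at most $C\sigma$, and has integral $2/(N+1)$. After normalization it is a rescaled Beta density, with mean $Nz/(N+2)$ and variance at most $1/(N+3)$. Its second moment about $z$ is thus at most $2\sigma^2$.

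Consider a window $[z-\lambda\sigma,z+\lambda\sigma]\subseteq[-1,1]$. By Chebyshev's inequality, it carries at least a fraction $1-2/\lambda^2$ of the integral. The restriction of $\beta(z\mid\cdot)$ to the window has total variation at most $C\sigma$. Comparing a Riemann sum with the integral, every translate $P$ of $\frac{2L}N\mathbb Z$ satisfies
$$\sum_{\vartheta\in P,\ |\vartheta-z|\le\lambda\sigma}\beta(z\mid\vartheta)\ge\frac1L\Big(1-\frac2{\lambda^2}-C\sigma\Big).\tag{11}$$

Put $\lambda_t=t+2$ and $R_t=\sigma\big(L^t+\sum_{j\ge t}\lambda_jL^{t-j-1}\big)$. Then
$$LR_t=R_{t+1}+\lambda_t\sigma,\qquad L^t\sigma\le R_t\le CL^t\sigma.$$
Let $I_t=[\bar z_t-R_t,\bar z_t+R_t]$ and $f_t=\min_{z\in\Lambda\cap I_t}\mathbb P(z_t=z)$. The local de Moivre–Laplace estimate gives $f_0\ge c\sigma$.

For $t\le n$ we have $|\bar z_t|\le\delta\le c_0$ and $R_t\le Cc_0$. So for small $c_0$, all intervals considered lie in $[-\frac12,\frac12]$ and no clipping occurs. Given $z_t=z'\in I_t$ with $t<n$, the next signals are i.i.d. with mean $\vartheta=\bar z_{t+1}+L(z'-\bar z_t)$. As $z'$ ranges over $\Lambda\cap I_t$, these means range over all points of a translate of $\frac{2L}N\mathbb Z$ within $LR_t$ of $\bar z_{t+1}$. This range covers the window of radius $\lambda_t\sigma$ around any $z\in I_{t+1}$. By (11),
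$$f_{t+1}\ge\frac{f_t}L\Big(1-\frac2{(t+2)^2}-C\sigma\Big).$$
Since $\rho\le1$, we have $n\le\log_L\sqrt N$, so $n\sigma$ is small for large $N$. The product of the brackets over $t<n$ is therefore at least $c$. Hence $f_n\ge c\sigma L^{-n}=c/(N\rho)$. Finally, $R_n\ge\rho$. ∎

## G Proof of Corollary 1

If $K=\Omega(N^{(1+\alpha)/2})$, then $K^{-\alpha}\le\delta_*^\alpha=O(N^{-\alpha/2})$, so $\mathcal E=O(N^{-\alpha/2})$.

Conversely, suppose that $\mathcal E=O(N^{-\alpha/2})$. For $\tau\ge1$,
$$\gamma^\tau\delta_*^\alpha\ge\gamma^\tau\ell_{\tau-1}^\alpha\ge\gamma(\gamma m^\alpha)^{\tau-1}N^{-\alpha/2}.$$
Since $\gamma m^\alpha>1$, the time $\tau$ is bounded. Then $\delta_*=O(N^{-1/2})$, which means $K=\Omega(N^{(1+\alpha)/2})$.

For $L=1$ and any $m\ge2$, we have $\delta_*=K^{-1/2}$ and
$$\gamma^\tau=m^{-\theta\tau}\asymp\min\big\{1,\,K^{-1/2}+(K/N)^{1/2}\big\}^\theta.$$
Substituting into Theorem 2 gives the three regimes when $\theta<1$. When $\theta\ge1$, it gives $\mathcal E(\sqrt N,N)\asymp N^{-1/2}$. ∎

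## H Proof of Proposition 1

Write $z=z_2$, and recall that $W(z)=\kappa z$. Under CE, a unanimous random vote with mean $\operatorname{clip}_{[-1,1]}(Kz)$ belongs to $\Pi_K$. By (5) it earns at least $c/K$. The hypothesis on $\tilde\pi$ therefore gives $J^N_{\rm CE}(\tilde\pi)>0$ and $\mathbb E[z\phi(z)]\ge c/K$. Since $J^N_*=\gamma^2\kappa\,\mathbb E|z|\le C/K$, the first claim follows.

On $\{|z|>\frac1{4K}\}$ we have $|z|\le2|z-\bar z_2|\le16K|z-\bar z_2|^2$. This event contributes at most $16K/N$ to $\mathbb E[z\phi(z)]$, which is less than half of the lower bound when $N\ge CK^2$. By symmetry of the law of $z$,
$$\mathbb E\big[\mathbf 1_{0<z\le1/(4K)}\,|\phi(z)-\phi(-z)|\big]\ge c.$$
On this range, $|\phi(z)-\phi(-z)|\le1$. For $s,s'\in[-1,1]$ with $|s-s'|\le1$, checking equal and opposite signs gives
$$(1-s^2)+(1-s'^2)\ge(1-|s|)+(1-|s'|)\ge|s-s'|.$$
Hence $\mathbb E[1-\phi(z)^2]\ge c$, and (3) and (4) give the second claim. ∎

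## I Proof of Proposition 2

The major state holds the parity of $t$ and an $m$-sided die as in Section 4.1, with $\omega_0=0$ and a fresh roll at every $t\ge1$. Minor states are $(y,v)\in\{0,\pm1\}\times\{\pm1\}$, and all agents start at $(0,1)$.

A zero signal stays zero with probability $m^{-2}$. Otherwise it moves to $\pm1$, with probabilities chosen so that its overall next mean is $\omega_t/m$. A nonzero signal $y$ moves to $\pm1$ with mean $y/m$. The vote is replaced by the action at even times and reset to $1$ at odd times. The reward is $z_t\bar v_t-(1-\bar v_t^2)$ at odd times, and zero otherwise.

For fixed $K$, the return $J^N_{\rm DE}$ converges uniformly over $\Pi_K$ to the return of the marginals in the limiting MDP (Cui et al., 2024, Theorem 2 and the proof of Corollary 1). Also $J^N_*\to V^*(x^0_0,\mu_0)$ by Lemma B.2. So the limit exists and equals the gap in the limiting MDP. Its upper bound follows from our Corollary 1.

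In the limiting MDP, the mass of zero signals is $m^{-2t}$. Therefore
$$z_{t+1}=z_t/m+m^{-2t-1}\omega_t,\qquad z_t=m^{-t}\sum_{j=1}^{t-1}m^{-j}\omega_j .$$
Thus $z_t$ is independent of $\omega_t$ and uniform on a symmetric progression of $m^{t-1}$ points with spacing $m^{1-2t}$.

At even $t$, the MF is determined by $z_t$ and does not depend on the policy. Given $\omega_t$, the mean action is a $2K$-Lipschitz function $\phi(z_t)$, as in Appendix C. The gap is the sum over even $t$ of the nonnegative terms
$$\gamma^{t+1}\,\mathbb E\big[|z_{t+1}|-z_{t+1}\phi(z_t)+1-\phi(z_t)^2\big].$$

Take the least even $t$ with $m^{1-2t}\le\frac1{2K}$, and condition on $\omega_t$. Then $m^t\asymp\sqrt K$, and the progression has half-width $\delta\asymp K^{-1/2}$. For large $K$ and $|z_t|\ge\delta/2$, the value $z_{t+1}$ has the sign of $z_t$ and $|z_{t+1}|\ge c\delta$.

Now apply the two cases at the end of Appendix E.2. In the first, the expectation is at least $c\delta$. In the second, $|\phi|\le\frac12$ on a subinterval of $[-\delta,\delta]$ of length $\frac1{2K}$. This subinterval contains an atom of $z_t$, so the expectation is at least $\frac34m^{1-t}$. In both cases the gap is at least
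$$c\gamma^tK^{-1/2}\asymp K^{-(1+\theta)/2}.\qquad∎$$
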